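\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}
\def\ep{\varepsilon}
\def\E{{\rm E}}
\def\R{\mathbb{R}}
\def\ii{{\rm i}}
\def\tr{{\rm tr}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\cP{\mathcal{P}}
\def\fh{\widehat f}

\title{\bf How Many Groups Make a Grouped Mixture of Regressions Tractable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}
In a grouped heterogeneous mixture, $G$ groups of clusters mix the same $L$ latent regressions in different proportions. We study the computational cost of estimating the cluster-wise conditional densities when the latent regressions are normal and linear. Suppose that the covariates and parameters are bounded, that the covariates have one distribution in all clusters, and that all but $q$ eigenvalues of the second moment matrix of the proportions are at least inverse polynomial. We give an estimator whose sample size and running time are polynomial, of degree $O(q+1)$ under a common error variance and $O(2^q)$ in general, however large $L$ is. It learns a basis for the densities from two observations per cluster, without separation, starting values or group labels. Conversely, if sparse noisy parities are hard to learn, the degree must grow with $q$. Under the same hypothesis, random heterogeneity cannot make up for a shortage of groups. For proportions drawn uniformly from the simplex and $G\le L/(\log L)^{C}$, with high probability no polynomial-time estimator succeeds for all regression coefficients, even with independent binary covariates and known proportions and labels. For statistical query procedures this last bound is unconditional.

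\bigskip\noindent
{\bf Key words}: Clustered data; Computational complexity; Density estimation; Mixture of regressions; Noisy parity; Unobserved heterogeneity

\section{Introduction}

Observations collected from schools, districts or patients arrive in clusters, and the law of the response given the covariates usually changes from one cluster to the next. One economical description lets all clusters share $L$ latent regressions and differ only in their mixing proportions. Sugasawa et al.\ (2019) drew these proportions from a Dirichlet distribution. Sugasawa (2021) restricted them to $G$ distinct values, which gives the grouped heterogeneous mixture (GHM) model. Computation was a main motive for that restriction, and each step of the resulting EM algorithm is cheap. The accompanying theory, however, concerns the maximizer of the likelihood, which EM need not find. It does not tell us whether the model can be fitted efficiently, or how the answer depends on $G$ and $L$.

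For unclustered data, the strongest guarantees rely on the design. With standard normal covariates, no intercepts and a common error variance, Diakonikolas and Kane (2020) estimate the density in quasi-polynomial time. Diakonikolas and Kane (2025) reach polynomial time at a constant noise level, and Cao et al.\ (2026) reach it at every noise level. For a general design, the direct method regresses about $2L$ powers of the response on polynomials in the $p$ covariates, so $L$ appears in the exponent of $p$.

For clustered regression data, the algorithms we know of assume that each cluster comes from a single regression. With balanced components, Kong et al.\ (2020a) and Jain et al.\ (2023) recover the coefficients in polynomial time if some clusters have size about $\sqrt L$, and the latter allow the covariate distribution to depend on the component. Kong et al.\ (2020b) lower this size to order $\log L$ at quasi-polynomial cost. These results have $G=L$ and do not cover clusters that are themselves mixtures. Without covariates, Lee et al.\ (2013) showed that samples with different mixing proportions help to recover the components.

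In this paper, we relate the cost of the GHM model to the number of directions in which the proportions fail to vary. The latent distributions are normal linear regressions with bounded parameters, and the covariates follow an unknown bounded distribution common to all clusters. Let $q$ be the number of eigenvalues of the second moment matrix of the proportions that lie below a threshold $\lambda$. If $G\le L$ and that matrix is well conditioned on its range, then $q=L-G$. We obtain three results.

First, the cluster-wise densities can be estimated at a cost polynomial in $p$, $L$, $1/\lambda$, the parameter bounds and the inverse accuracy, with a degree that depends only on $q$. Thus $L$ is replaced by $L-G$ in the exponent. Second, under a standard hypothesis on noisy parities, the degree tends to infinity with $q$. For worst-case proportions, bounded $q$ is therefore the exact condition for polynomial cost. Third, under the same hypothesis, hardness does not require specially chosen proportions. It holds for every matrix of proportions whose row space contains no concentrated vector, and this includes Dirichlet proportions with as many as $L/(\log L)^C$ groups. For such proportions, the number of groups needed for tractability is $L$ up to logarithmic factors.

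The estimator repeatedly regresses on features built from its own current fit. Iterations of this type appear in Agarwal et al.\ (2014) and H\'ebert-Johnson et al.\ (2018). Keeping only $L$ features after each round follows Liu and Li (2022) and Diakonikolas and Kane (2025), and the cross moments of two observations in a cluster are used as in Kong et al.\ (2020a). When $q>0$, part of the latent structure is invisible in every round and cannot be tracked. We eliminate that part, obtaining an unknown linear system for the visible functions alone, and show that least squares keeps pace with an iterative solver for this system. The lower bound for general proportions rests on a cubature lemma that extends a design theorem of Kane (2015) from equal weights to many prescribed weight vectors at once.

Section \ref{sec:method} describes the model and the estimator. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:disc} discusses what they leave open. The proofs are collected in the Appendix.

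\section{Estimation of Grouped Heterogeneous Mixtures}\label{sec:method}

\subsection{The model}
We observe independent pairs $(x_{ij},y_{ij})\in\R^p\times\R$ for $i=1,\ldots,m$ and $j=1,\ldots,n_i$, where $n_i\ge n\ge2$. Each $x_{ij}$ has an unknown distribution $P$ and may contain an intercept. Cluster $i$ belongs to an unknown group $g_i\in\{1,\ldots,G\}$ and has conditional density $f_i=f^{(g_i)}$, where
\begin{equation}\label{model}
f^{(g)}(y|x)=\sum_{k=1}^L\pi_{gk}\,\phi(y;x^\top\beta_k,\sigma_k^2)
\end{equation}
and $\phi(\cdot;a,b)$ is the $N(a,b)$ density. Put $\pi_g=(\pi_{g1},\ldots,\pi_{gL})^\top$, let $\Pi$ be the $G\times L$ matrix with rows $\pi_g^\top$, and define
$$
W=\frac1m\sum_{i=1}^m\pi_{g_i}\pi_{g_i}^\top .
$$
We allow $G=m$, so unrestricted cluster-wise proportions are included. As in Sugasawa (2021), accuracy is measured by the mean integrated squared error,
$$
{\rm MISE}=\frac1m\sum_{i=1}^m\E\|\fh_i-f_i\|_P^2,\qquad \|f\|_P^2=\iint f(y|x)^2\,dy\,P(dx).
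$$
We use two conditions, with known $B\ge1$, $\lambda\in(0,1]$ and $q\in\{0,\ldots,L-1\}$.
\begin{itemize}
\item[(C1)] $\|x\|\le B$ almost surely under $P$, and $\|\beta_k\|\le B$ and $1\le\sigma_k\le B$ for all $k$.
\item[(C2)] At least $L-q$ eigenvalues of $W$ are at least $\lambda$.
\end{itemize}
The bound $\sigma_k\ge1$ only fixes the unit of the response. Components may be arbitrarily close or equal, and $P$ may be discrete or singular. For a target accuracy $\ep\in(0,1]$, set
\begin{equation}\label{nu}
\nu=\begin{cases}q+1&\text{in the model with }\sigma_1=\cdots=\sigma_L,\\ 2^{q+1}-1&\text{in the general model,}\end{cases}
\qquad M=\frac{2\nu pLB}{\lambda\ep}.
\end{equation}
Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{A vector-valued regression function}\label{sec:theta}
Regard the complex functions on $[0,M]$ as a real inner product space with $\langle g,h\rangle=M^{-1}{\rm Re}\int_0^Mg\bar h$. Let $\cH$ be the subspace of polynomials of degree at most $D$, identified with $\R^{2D+2}$ through the Legendre basis. The characteristic function of the $k$th latent distribution is
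$$
c_k(x):\ s\mapsto\exp(\ii s\,x^\top\beta_k-s^2\sigma_k^2/2).
$$
Let $\tilde c_k(x)$ and $z(y)$ be the projections onto $\cH$ of $c_k(x)$ and of $s\mapsto e^{\ii sy}$. Then $\|z(y)\|\le1$ and $\E[z(y_{ij})|x_{ij}=x]=\sum_k\pi_{g_ik}\tilde c_k(x)$. Our target is
$$
\theta(x)=W^{1/2}(\tilde c_1(x),\ldots,\tilde c_L(x))^\top\in\cH^L,
$$
where $L\times L$ matrices act on $\cH^L$ by combining its $L$ entries. We have $\|\theta(x)\|^2=m^{-1}\sum_i\|\sum_k\pi_{g_ik}\tilde c_k(x)\|^2\le1$. Only the span of the entries of $\theta$ matters, so it suffices to estimate $O\theta$ for some orthogonal $O$.

Lemma \ref{lem:system} shows that $\theta(x)$ nearly solves a well-conditioned linear system $A(x)\theta=b(x)$, in which $A$ and $b$ are polynomials in $x$ of degree at most $\nu$. If the system were known, we could improve any guess $\psi(x)$ by a step of Richardson iteration, that is, by subtracting a small multiple of $A(x)^*\{A(x)\psi(x)-b(x)\}$. The system is unknown, but the improved guess is affine in $\psi(x)$ and has degree at most $2\nu$ in $x$. Least squares over all functions of this form does at least as well.

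\subsection{Iterated least squares algorithm}
For sufficiently large absolute constants $C_0$ and $C_1$, put
$$
D=\lceil M^{C_0}\rceil,\qquad R=M^{C_1\nu},\qquad T=\lceil R^3\rceil,\qquad m_0=\lceil R^{24}\rceil .
$$
A matrix with $L$ rows, each in $\cH\otimes\R^N$, is also read as a linear map from $\R^N$ to $\cH^L$. Matrices carry the Frobenius inner product and norm $\|\cdot\|_F$.

\begin{algo}[Iterated least squares]\label{algo}
Draw batches $\mathcal B_1,\ldots,\mathcal B_{T+1}$ of $m_0$ cluster indices each, independently and uniformly. If an index is drawn twice, set all outputs to zero. Otherwise put $\psi_0=0$ and carry out the following steps for $r=1,\ldots,T$.
\begin{itemize}
\item (Features) With $x^\alpha$ denoting monomials, let
$$
\Phi_r(x)=(x^\alpha)_{|\alpha|\le2\nu}\otimes(1,\psi_{r-1}(x)),\qquad Z_{ij}=z(y_{ij})\otimes\Phi_r(x_{ij}).
$$
\item (Factorization) By an eigendecomposition, find a matrix $\widehat C$ with $L$ rows that minimizes $\|\widehat C^\top\widehat C-\widehat S\|_F$, where
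$$
\widehat S=\frac1{2m_0}\sum_{i\in\mathcal B_r}(Z_{i1}Z_{i2}^\top+Z_{i2}Z_{i1}^\top).
$$
\item (Least squares) Solve the convex problem
$$
\widehat\Gamma=\mathop{\rm argmin}_{\|\Gamma\|_F\le R}\Big\{\frac1{m_0}\sum_{i\in\mathcal B_r}\|\Gamma\Phi_r(x_{i1})\|^2-2\langle\Gamma,\widehat C\rangle\Big\},
$$
and let $\psi_r(x)$ be the projection of $\widehat\Gamma\Phi_r(x)$ onto the unit ball of $\cH^L$.
\end{itemize}
Write $\psi_{Tk}$ for the entries of $\psi_T$. Define $\Psi=(\Psi_1,\ldots,\Psi_L)^\top$ and $\widehat\Xi$ by
$$
\Psi_k(y|x)=\frac1\pi{\rm Re}\int_0^Me^{-\ii sy}\psi_{Tk}(x)(s)\,ds,\qquad
\widehat\Xi_{kl}=\frac{M}{\pi m_0}\sum_{i\in\mathcal B_{T+1}}\langle\psi_{Tk}(x_{i1}),\psi_{Tl}(x_{i1})\rangle .
$$
Return $\Psi$, return $\fh_i=0$ for the drawn clusters, and for all other clusters return
$$
\fh_i=\widehat w_i^\top\Psi,\qquad \widehat w_i=(\widehat\Xi+2M^{-8}I)^{-1}\frac1{n_i}\sum_{j=1}^{n_i}\Psi(y_{ij}|x_{ij}).
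$$
\end{algo}

The algorithm uses neither $G$ nor the group labels. The drawn clusters are a negligible fraction of the total, and we discard them only to shorten the analysis.

\section{Statistical and Computational Properties}\label{sec:theory}

\subsection{Nearly as many groups as components}

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, under (C1), (C2) and $m\ge M^{C\nu}$, Algorithm \ref{algo} satisfies
\begin{equation}\label{main}
\frac1m\sum_{i=1}^m\E\min_{w\in\R^L}\|w^\top\Psi-f_i\|_P^2\le\ep,\qquad {\rm MISE}\le\frac Ln+\ep .
\end{equation}
It takes $M^{O(\nu)}\sum_in_i$ operations, and each $\fh_i(y|x)$ can be evaluated in $M^{O(\nu)}$ operations.
\end{thm}

We count operations on real numbers, charging the usual polynomial cost for eigendecompositions and for least squares on a ball. The first bound in (\ref{main}) says that two observations per cluster suffice to find $L$ functions that nearly span the cluster-wise densities. In the second, $L/n$ is the usual variance bound for fitting $L$ coefficients in each cluster with known latent distributions.

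Condition (C2) enters only through the sparse basis of Lemma \ref{lem:sparse}. Such a basis also exists if each latent distribution is itself a fixed mixture of at most $q+1$ normal regressions and the proportions of these latent distributions satisfy $W\succeq\lambda I$. The theorem then applies with $L$ counting the normal regressions, which permits skewed and multimodal errors.

\subsection{Fewer groups}
For the lower bounds we use the {\it binary design}, in which $x=(1,x_1,\ldots,x_d)$, the $x_j$ are independent and uniform on $\{0,1\}$, and all $\sigma_k=1$. For $S\subset\{1,\ldots,d\}$, write $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$.

The upper bound comes from sparse vectors in the row space of $\Pi$, and the lower bound comes from their absence. We call $\Pi$ {\it $K$-diffuse} if
$$
\sum_{k\in I}|a_k|\le\frac1K\sum_{k=1}^L|a_k|
$$
for every $a$ in the row space of $\Pi$ and every index set $I$ with $|I|\le KG$. Any such model can conceal a parity in all its groups at once.

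\begin{thm}\label{thm:embed}
For every sufficiently large integer $J$, there are densities $p_\xi$ on $\R$, affine in $\xi\in[-1,1]$, that can be sampled in time polynomial in $J$ and satisfy
\begin{equation}\label{signal}
\int\cos(y)\,p_\xi(y)\,dy=\frac{e^{-1/2}}{32J^3}\,\xi .
\end{equation}
They have the following property. Let $\Pi$ be $J^{26}$-diffuse, let $1\le|S|\le J$, take any $\xi_1,\ldots,\xi_L\in[-1,1]$, and put $\rho_g=\sum_k\pi_{gk}\xi_k$. Then there are $\beta_k$ with $\|\beta_k\|\le250J^2$ for which model (\ref{model}) under the binary design satisfies
\begin{equation}\label{close}
\int\big|f^{(g)}(y|x)-p_{\rho_g\chi_S(x)}(y)\big|\,dy\le e^{-J}\qquad\text{for all }g\text{ and }x .
\end{equation}
\end{thm}

In the noisy parity problem one sees independent pairs $(x,\ell)$, with $x$ uniform on $\{0,1\}^d$, $\ell\in\{-1,1\}$ and $\E[\ell|x]=\chi_S(x)/2$. The set $S$ is unknown and has size $t$. The task is to predict $\chi_S$ at a new uniform point with probability at least $3/4$, for every such $S$. We use the following form of the sparse noisy parity hypothesis.
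\begin{itemize}
\item[(H)] There is $c_0>0$ such that, for all large $d$ and all $1\le t\le\sqrt d$, every randomized Boolean circuit for this task has size at least $d^{c_0t}$.
\end{itemize}
This is an unproved conjecture. It is consistent with the algorithms of Blum et al.\ (2003) and Valiant (2015).

Now take the binary design with $d=L$ and groups of equal size. Call an estimator {\it accurate for $\Pi$} if
$$
\frac1G\sum_{g=1}^G\E\|\fh^{(g)}-f^{(g)}\|_P^2\le L^{-2}\qquad\text{whenever }\max_k\|\beta_k\|\le L .
$$
The estimator is given $\Pi$ and the group labels, so cluster sizes play no role. Let ${\rm cost}(\Pi)$ be the smallest size of a randomized Boolean circuit that computes an accurate $\fh^{(g)}(y|x)$ from finitely many digits of the sample and of $(g,x,y)$. Polynomially many observations suffice for accuracy, by minimum distance estimation over a grid of coefficients. The bounds below are therefore computational.

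We also consider statistical query procedures (Kearns, 1998). Such a procedure repeatedly names a group and a function of $(x,y)$ with values in $[-1,1]$. It receives the expectation of that function in that group, up to an adversarial error bounded by the tolerance.

\begin{thm}\label{thm:lower}
There are constants $c>0$ and $q_0$ such that the following hold for all large $L$.
\begin{itemize}
\item[(a)] Let $\Pi$ be $K$-diffuse with $K\ge(\log L)^{27}$. Under (H), ${\rm cost}(\Pi)\ge\exp(cK^{1/26})$. Without (H), every statistical query procedure of tolerance $\exp(-cK^{1/26})$ that is accurate for $\Pi$ needs at least $\exp(cK^{1/26})$ queries.
\item[(b)] Let $q_0\le q\le L-1$. There is a matrix $\Pi$ with $G=L-q$ rows that satisfies (C2) with $\lambda=L^{-2}$ and, under (H), has ${\rm cost}(\Pi)\ge L^{c\log q}$.
\end{itemize}
\end{thm}

By part (b), the degree in Theorem \ref{thm:upper} cannot stay bounded along any sequence $q\to\infty$ if (H) holds. Part (a) applies to random proportions.

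\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:lower}, let the $G\le L$ rows of $\Pi$ be independent Dirichlet$(1,\ldots,1)$ vectors. With probability tending to one as $L\to\infty$, the following hold.
\begin{itemize}
\item[(i)] If $L-G$ is bounded, Algorithm \ref{algo} attains ${\rm MISE}\le L^{-2}$ for all $\|\beta_k\|\le L$, with polynomially many observations and operations.
\item[(ii)] If $G\le L/(\log L)^{108}$ and (H) holds, then ${\rm cost}(\Pi)\ge\exp\{c(L/G)^{1/104}\}$, which exceeds every polynomial in $L$.
\end{itemize}
\end{cor}

Theorem \ref{thm:embed} can also conceal the grouping. With $\xi_k={\rm sign}(\pi_{1k}-\pi_{2k})/2$ we get $\rho_1-\rho_2=\|\pi_1-\pi_2\|_1/2$, so groups with well separated proportions have different densities. A sample of size $o(e^J)$ can be simulated from noisy parity data by drawing $y\sim p_{2\rho_g\ell}$. If $\ell$ is instead a fair sign independent of $x$, every simulated group has density $p_0$. Any procedure that recovers the grouping in this model therefore distinguishes noisy parities from pure noise.

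\section{Discussion}\label{sec:disc}
Variation of the mixing proportions across clusters is a computational resource. Under (C1) and (C2), the degree of the polynomial cost depends only on the number of missing directions. A model with far fewer groups than components is easy to interpret, but under (H) it may be infeasible to fit, even when the grouping is known.

Several gaps remain. For fixed $q$ and a common variance, we have placed the optimal degree only between orders $\log q$ and $q$. For Dirichlet proportions, the range between $G=L/(\log L)^{108}$ and $G=L-O(1)$ is open. The hard coefficients in Theorem \ref{thm:embed} depend on $\Pi$, so we make no claim about coefficients fixed before the proportions are drawn.

Algorithm \ref{algo} returns linear combinations of learned functions and does not estimate the $\beta_k$, which (C1) and (C2) do not identify. Its constants are too large for practical use, and we report no numerical study. Its analysis needs a common covariate distribution, and it does not cover Poisson components with the logarithmic link.

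\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}

\bigskip
\begin{center}{\bf\Large Appendix}\end{center}

\section{Proof of Theorem \ref{thm:upper}}

By (\ref{nu}), each of $\nu$, $p$, $L$, $B$, $1/\lambda$ and $1/\ep$ is at most $M/2$. We first rewrite the entries of $\theta$ as signed mixtures of at most $q+1$ components.

\begin{lem}\label{lem:sparse}
Under (C2), there is an $L\times L$ matrix $\Omega$ with singular values in $[1,M]$ such that every row of $\Omega W^{1/2}$ has at most $q+1$ nonzero entries.
\end{lem}

\begin{proof}
Let the rows of $V$ be orthonormal eigenvectors for the $L-q$ largest eigenvalues of $W$, so that $W\succeq\lambda V^\top V$. Choose a set $I$ of $L-q$ columns that maximizes $|\det V_I|$. By Cramer's rule, the entries of $V_I^{-1}V$ lie in $[-1,1]$. Hence $\|V_I^{-1}\|=\|V_I^{-1}V\|\le L$.

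Let $F$ consist of the columns of $W^{1/2}$ indexed by $I$. Then $F^\top F\succeq\lambda V_I^\top V_I$ and $\|F\|^2\le\tr W\le1$, so the singular values of $F$ lie in $[\sqrt\lambda/L,1]$. Form $\Omega$ by stacking the pseudoinverse $F^+$ on $q$ orthonormal rows orthogonal to the range of $F$. Its singular values lie in $[1,L/\sqrt\lambda]$. The matrix $\Omega F$ is an identity matrix stacked on zeros. Each row of $\Omega W^{1/2}$ thus has at most one nonzero entry in $I$ and at most $q$ outside $I$.
\end{proof}

We next construct the linear system. Removing normal components by products of first-order differential operators, with doubling multiplicities, is a device of Liu and Moitra (2021).

\begin{lem}\label{lem:system}
If $C_0$ is large enough, there are a real Hilbert space $\mathcal K$, linear maps $A(x):\cH^L\to\mathcal K$ and vectors $b(x)\in\mathcal K$ with the following properties. Both $A$ and $b$ are polynomials in $x$ of degree at most $\nu$, with coefficients of norm $M^{O(\nu)}$. For $\|x\|\le B$, $g\in\cH^L$ and all $k$,
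$$
\|A(x)g\|\ge\|g\|,\qquad\|A(x)\theta(x)-b(x)\|\le M^{-4},\qquad\|c_k(x)-\tilde c_k(x)\|\le M^{-4}.
$$
\end{lem}

\begin{proof}
We suppress the argument $x$ of $c_k$ and write $\|g\|_{C^j}=\max_{a\le j}\sup_{[0,M]}|g^{(a)}|$.

{\it Step 1: elimination.} Let $\cD_k=d/ds-\ii x^\top\beta_k+\sigma_k^2s$. For a polynomial $Q(s)$,
\begin{equation}\label{act}
\cD_k(Qc_l)=\big[Q'+\{\ii x^\top(\beta_l-\beta_k)+(\sigma_k^2-\sigma_l^2)s\}Q\big]c_l .
\end{equation}
Fix a row $(a_1,\ldots,a_L)$ of $\Omega W^{1/2}$, with support contained in $\{k_0,\ldots,k_q\}$. If the variances are equal, $\cD_{k_q}\cdots\cD_{k_0}$ annihilates every $c_{k_j}$. In general, $\cD_{k_q}^{2^q}\cdots\cD_{k_1}^2\cD_{k_0}$ does so. Indeed, by (\ref{act}) the first $2^j-1$ factors applied turn $c_{k_j}$ into $Qc_{k_j}$ with $\deg Q\le2^j-1$, and the next $2^j$ factors differentiate $Q$. In both cases the product has $\nu$ factors.

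Let $\cP_j$ be the product of the first $j$ factors applied, with $\cP_0$ the identity, and put
$$
A_0(x)g=\big(\cP_\nu g,\ (\cP_0g)(0),\ldots,(\cP_{\nu-1}g)(0)\big)\in L^2[0,M]\times\mathbb C^\nu,\qquad b_0(x)=A_0(x)\sum_la_lc_l .
$$
Here $L^2[0,M]$ has the normalized inner product of Section \ref{sec:theta}. The first entry of $b_0(x)$ vanishes. By (\ref{act}), $c_l(0)=1$ and $|a_l|\le M$, the other entries are polynomials in $x$ of degree less than $\nu$ with coefficients $M^{O(\nu)}$.

Each $\cD_k$ is affine in $x$, and its $p+1$ coefficients map $C^j$ to $C^{j-1}$ with norm at most $M^3$ for $1\le j\le\nu$. For $g\in\cH$, the Legendre expansion gives $\sup|g|\le(D+1)\|g\|$, and Markov's inequality for polynomials gives $\sup|g'|\le(2D^2/M)\sup|g|$. Hence
\begin{equation}\label{markov}
\|g\|_{C^\nu}\le(D+1)^{2\nu+1}\|g\|\qquad(g\in\cH).
\end{equation}
It follows that $A_0$, restricted to $\cH$, has degree at most $\nu$ in $x$ and coefficients of norm $M^{O(\nu)}$.

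{\it Step 2: stability.} If $\cD_kg=h$, then
$$
g(s)=c_k(s)g(0)+\int_0^s\frac{c_k(s)}{c_k(s')}h(s')\,ds' .
$$
Since $|c_k|$ decreases on $[0,\infty)$, we get $\|g\|\le|g(0)|+M\|h\|$. Applying this to $\cP_0g,\ldots,\cP_{\nu-1}g$ in turn gives
$$
\|g\|\le M^\nu\sqrt{\nu+1}\,\|A_0(x)g\|\le M^{\nu+1}\|A_0(x)g\| .
$$
Write $A_k,b_k$ for the pair $A_0,b_0$ built from the $k$th row, and define
$$
A(x)g=M^{\nu+1}\big(A_k(x)(\Omega g)_k\big)_{k\le L},\qquad b(x)=M^{\nu+1}(b_k(x))_{k\le L}.
$$
Then $\|A(x)g\|\ge\|\Omega g\|\ge\|g\|$.

{\it Step 3: the residual.} The function $c_l$ is entire and is bounded by $e^{3M^4}$ on the disc $|s|\le4M$. Its Taylor polynomial $Q_l$ of degree $D$ therefore has error at most $2^{-D}e^{3M^4}$ on $|s|\le2M$. Cauchy's estimate on discs of radius $M\ge\nu$ gives the same bound for $\|c_l-Q_l\|_{C^\nu}$. Since $\|\tilde c_l-Q_l\|\le\|c_l-Q_l\|$, inequality (\ref{markov}) yields
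$$
\|c_l-\tilde c_l\|_{C^\nu}\le\{1+(D+1)^{2\nu+1}\}2^{-D}e^{3M^4}\le2^{-D/2}
$$
for large $C_0$. The $k$th entry of $A(x)\theta(x)-b(x)$ is $M^{\nu+1}A_k(x)\sum_la_l(\tilde c_l-c_l)$. The whole residual thus has norm at most $M^{O(\nu)}2^{-D/2}$, where the implied constant does not depend on $C_0$. This is at most $M^{-4}$ for large $C_0$.
\end{proof}

Define the Richardson step
$$
\mathcal R_x(g)=g-R^{-2}A(x)^*\{A(x)g-b(x)\}.
$$
It is a linear function of $(x^\alpha)_{|\alpha|\le2\nu}\otimes(1,g)$, and its matrix has Frobenius norm $M^{O(\nu)}$ for any $R\ge1$. Choose $C_1\ge8$ so that $R$ bounds this norm, and also bounds $\|A(x)\|$ and $\|\Phi_r(x)\|$ for $\|x\|\le B$. With $e=g-\theta(x)$ and $h=A(x)\theta(x)-b(x)$, we have
\begin{equation}\label{rich}
\begin{split}
\|\mathcal R_x(g)-\theta(x)\|^2
&\le\|e\|^2-2R^{-2}\langle Ae,Ae+h\rangle+R^{-2}\|Ae+h\|^2\\
&=\|e\|^2-R^{-2}\|Ae\|^2+R^{-2}\|h\|^2\\
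&\le(1-R^{-2})\|e\|^2+R^{-2}M^{-8}.
\end{split}
\end{equation}

Until the last paragraph of this section, we work in an ideal experiment. In it, every drawn index receives a fresh independent copy of its cluster, and no output is set to zero. Put
$$
e_r=\min_O\int\|\psi_r(x)-O\theta(x)\|^2P(dx),
$$
where $O$ ranges over the orthogonal $L\times L$ matrices.

\begin{lem}\label{lem:iter}
In the ideal experiment, $\E e_T\le3M^{-8}$.
\end{lem}

\begin{proof}
Condition on the first $r-1$ batches. Let $V$ have rows $\int\tilde c_k\otimes\Phi_r\,dP$, and put
$$
C=W^{1/2}V=\int\theta\otimes\Phi_r\,dP,\qquad\Sigma=\int\Phi_r\Phi_r^\top dP .
$$
Given the index $i$, the vectors $Z_{i1}$ and $Z_{i2}$ are independent with mean $V^\top\pi_{g_i}$. So $\widehat S$ has mean $S=V^\top WV=C^\top C$. Let $\widehat\Sigma$ be the batch average of $\Phi_r(x_{i1})\Phi_r(x_{i1})^\top$. All summands have Frobenius norm at most $R^2$, so
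$$
\E\|\widehat S-S\|_F\le R^{-10},\qquad\E\|\widehat\Sigma-\Sigma\|_F\le R^{-10}.
$$

Put $S'=\widehat C^\top\widehat C$. Since $C$ competes in the factorization step, $\|S'-S\|_F\le2\|\widehat S-S\|_F$. Let the orthogonal matrix $O$ minimize $\|\widehat C-OC\|_F$, and write $\|\cdot\|_*$ for the nuclear norm. By polar decomposition,
$$
\|\widehat C-OC\|_F^2=\tr S'+\tr S-2\|S'^{1/2}S^{1/2}\|_*\le\|S'^{1/2}-S^{1/2}\|_F^2 .
$$
For positive semidefinite matrices, the right side is at most $\|S'-S\|_*$ (Powers and St\o rmer, 1970). As $S'-S$ has rank at most $2L$, we obtain $\E\|\widehat C-OC\|_F\le(8L)^{1/4}R^{-5}$.

Uniformly over $\|\Gamma\|_F\le R$, the least squares objective differs from $\int(\|\Gamma\Phi_r-O\theta\|^2-\|\theta\|^2)dP$ by at most
$$
\Delta=R^2\|\widehat\Sigma-\Sigma\|_F+2R\|\widehat C-OC\|_F ,
$$
and $2\E\Delta\le R^{-3}\le R^{-2}M^{-8}$. Let $O'$ attain $e_{r-1}$. The function $x\mapsto O\mathcal R_x(O'^\top\psi_{r-1}(x))$ equals $\Gamma\Phi_r(x)$ for a feasible $\Gamma$, because orthogonal maps preserve the Frobenius norm. Comparing $\widehat\Gamma$ with this $\Gamma$ and using (\ref{rich}),
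$$
\int\|\widehat\Gamma\Phi_r-O\theta\|^2dP\le(1-R^{-2})e_{r-1}+R^{-2}M^{-8}+2\Delta .
$$
Projection onto the unit ball does not increase the distance to $O\theta(x)$, which lies in that ball. Therefore $\E e_r\le(1-R^{-2})\E e_{r-1}+2R^{-2}M^{-8}$. Since $e_0\le1$ and $T\ge R^3$, we get $\E e_T\le e^{-R}+2M^{-8}\le3M^{-8}$.
\end{proof}

We now pass to densities. Let $O$ attain $e_T$ and put $w_i=O(W^{1/2})^+\pi_{g_i}$. Each $\pi_{g_i}$ lies in the range of $W$, so
$$
w_i^\top O\theta=\sum_k\pi_{g_ik}\tilde c_k,\qquad\frac1m\sum_i\|w_i\|^2=\tr(W^+W)\le L .
$$
By Plancherel's identity, $\sigma_k\ge1$ and Lemma \ref{lem:system},
\begin{align*}
\|w_i^\top\Psi-f_i\|_P^2&\le\frac M\pi\int\Big\|w_i^\top\psi_T-\sum_k\pi_{g_ik}c_k\Big\|^2dP+\frac1\pi\int_M^\infty e^{-s^2}ds\\
&\le M\|w_i\|^2e_T+M^{-7}+\frac1{100M}.
\end{align*}
Write $\mu=M^{-8}$. Lemma \ref{lem:iter} gives
\begin{equation}\label{bias}
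\frac1m\sum_i\E\big\{\|w_i^\top\Psi-f_i\|_P^2+3\mu\|w_i\|^2\big\}\le\frac1{2M}.
\end{equation}

Let $\Xi$ be the Gram matrix of $\Psi$ for $\|\cdot\|_P$. By Plancherel's identity, $\widehat\Xi$ is unbiased for $\Xi$ given $\psi_T$, and $\E\|\widehat\Xi-\Xi\|_F\le Mm_0^{-1/2}\le M^{-95}$. So $\|\widehat\Xi-\Xi\|_F>\mu$ has probability at most $M^{-87}$. We always have $\|\Xi\|\le M$, $\|\widehat w_i\|\le M/\mu$ and $\|f_i\|_P\le1$. This event therefore contributes at most $M^{-66}$ to the MISE.

Outside this event, $H=\widehat\Xi+2\mu I$ satisfies $0\preceq H-\Xi\preceq3\mu I$. Given the batches, the mean $\bar w_i$ of $\widehat w_i$ minimizes $\|w^\top\Psi-f_i\|_P^2+w^\top(H-\Xi)w$. The squared bias $\|\bar w_i^\top\Psi-f_i\|_P^2$ is thus at most the expression in braces in (\ref{bias}). Since $f_i\le1$, the covariance matrix of $\Psi(y_{ij}|x_{ij})$ is at most $\Xi$. The variance of $\fh_i$ is therefore at most $n_i^{-1}\tr(H^{-1}\Xi H^{-1}\Xi)\le L/n$. Both bounds in (\ref{main}) thus hold in the ideal experiment, with $1/M$ in place of $\ep$.

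Finally, let $m_1=(T+1)m_0=M^{O(\nu)}$ and take $C$ so large that $m\ge2Mm_1^2$. On the event that no index is repeated and $i$ is not drawn, $(\Psi,\fh_i)$ has the same law in the actual and ideal experiments. The complementary event has probability at most $m_1^2/(2m)+m_1/m\le1/M$, and on it both losses are at most $\|f_i\|_P^2\le1$. Since $2/M\le\ep$, this proves (\ref{main}). All matrices have dimension $M^{O(\nu)}$, and evaluating $\psi_r$ at a point takes $r\le T$ matrix-vector products, which gives the operation counts. \qed

\section{Proof of Theorem \ref{thm:embed}}

We first construct a continuous mixture of regressions that conceals a parity. We then replace it by $L$ regressions that serve all rows of $\Pi$ simultaneously. Fourier transforms are written $\widehat h(s)=\int e^{\ii sv}h(v)dv$.

Put $\omega=8\pi J^2$ and $\gamma=1/(16J^3)$. Let $\kappa$ be the density of the average of $J$ independent $U[0,1]$ variables. Then $\kappa\le J$ and
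$$
|\widehat\kappa(s)|=\Big|\frac{\sin(s/2J)}{s/2J}\Big|^J\le\min\{1,(2J/|s|)^J\},\qquad\widehat\kappa(\pm\omega)=\widehat\kappa(2\omega)=0 .
$$
The function $h(v)=\kappa(v)\cos(\omega v)$ is supported on $[0,1]$, with $\widehat h(0)=0$ and $\widehat h(\omega)=1/2$. Let $h_0$ be the density of a sum of independent $U[0,1]$ and $U[-2,2]$ variables. It equals $1/4$ on $[0,1]$, so $h_0+\xi\gamma h$ is a density for $|\xi|\le1$.

Define $p_\xi$ as the density of $\omega V+Z$, where $V\sim h_0+\xi\gamma h$ and $Z\sim N(0,1)$ are independent. Since $\widehat h_0(\omega)=0$, identity (\ref{signal}) holds. The variable $V$ can be drawn by rejection from $h_0$, because $\kappa$ is an explicit piecewise polynomial.

Let $t=|S|$ and $\bar x=t^{-1}\sum_{j\in S}x_j$. For $j\in S$ and $(u,a_0,a_1)$ in the box $[0,1]\times[-2,2]^2$, define a coefficient vector $\eta\in\R^{d+1}$ by
\begin{equation}\label{eta}
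x^\top\eta=u\bar x+x_ja_1+(1-x_j)(a_0+1-u).
\end{equation}
Then $|x^\top\eta|\le3$ and $\|\eta\|\le9$. The set $X$ of these vectors is a union of $t$ compact convex sets. They share the point with $u=1$ and $a_0=a_1=0$, so $X$ is path connected. Components that treat one coordinate differently from the rest were used by Chen and Moitra (2019) in a lower bound for mixtures of product distributions.

\begin{lem}\label{lem:gadget}
There are probability measures $\mu_\xi$ on $X$, $|\xi|\le1$, such that $\mu_0$ is the law of $\eta$ for uniform $(j,u,a_0,a_1)$, $\mu_\xi\ge\mu_0/4$, and
$$
\Big|\int\phi(y;\omega x^\top\eta,1)\,\mu_\xi(d\eta)-p_{\xi\chi_S(x)}(y)\Big|\le6^{-J}\qquad\text{for all }x,y .
$$
\end{lem}

\begin{proof}
Put
$$
A(a,u)=\gamma\kappa(u)\sum_{l=0}^t(-1)^lh(a+ul/t).
$$
Then $|A|\le1/8$, and $A(\cdot,u)$ is supported on $[-1,1]$ and has integral zero. Take $j$ uniform on $S$ and, independently, give $(u,a_0,a_1)$ the density
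$$
\{\tfrac14+\xi A(a_0+1-u,u)\}\{\tfrac14+\xi A(a_1,u)\}
$$
on the box. For each $u$, each factor is a density on $[-2,2]$ and is at least $1/8$. The resulting law $\mu_\xi$ of $\eta$ therefore satisfies $\mu_\xi\ge\mu_0/4$.

Fix $x$ and first take $\xi=0$. With probability $\bar x$ we have $x_j=1$, and then $x^\top\eta-a_1=u\bar x$ is uniform on $[0,\bar x]$. With probability $1-\bar x$ we have $x_j=0$, and then $x^\top\eta-a_0=1-u(1-\bar x)$ is uniform on $[\bar x,1]$. These cases combine to $U[0,1]$, as in the randomized probability integral transform. Hence $x^\top\eta$ has density $h_0$ for every $x$.

For general $\xi$, the conditional density of $x^\top\eta$ at $v$ changes by $\xi\int_0^1A(v-u\bar x,u)du$, whether $x_j$ is $0$ or $1$. With $l_0=\sum_{j\in S}x_j$, this change equals
$$
\xi\gamma\sum_{l=0}^t(-1)^l\int_0^1\kappa(u)\,h\{v-u(l_0-l)/t\}\,du .
$$
The term $l=l_0$ is $\xi\gamma\chi_S(x)h(v)$. For $l\ne l_0$, the integral has Fourier transform $\widehat h(s)\widehat\kappa\{s(l_0-l)/t\}$. If $|s|\le\omega/2$, the first factor is at most $(4J/\omega)^J$ in modulus. If $|s|\ge\omega/2$, the second is at most $(4Jt/\omega)^J$. Both factors are always at most one, so the product is at most $(2\pi)^{-J}$ for all $s$. Now scale by $\omega$ and add standard normal noise. The terms with $l\ne l_0$ then have total Fourier transform at most $\gamma t(2\pi)^{-J}e^{-s^2/2}$ in modulus, and Fourier inversion completes the proof.
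\end{proof}

For $G=1$, equal weights and identical measures, the next lemma is a form of Theorem 4 of Kane (2015). We borrow his idea of moving all but a few points to extreme positions. We write $\mu Q=\int Q\,d\mu$.

\begin{lem}\label{lem:design}
Let $X$ be a compact path connected subset of a Euclidean space. Let $\mu,\mu^{(1)},\ldots,\mu^{(L)}$ be probability measures on $X$ with $\mu^{(k)}\ge\mu/4$. Let $\mathcal V$ be a linear space of continuous functions that contains the constants. Suppose that, for an integer $N$, $\dim\mathcal V\le N$ and $\sup|Q|\le N\mu|Q|$ for all $Q\in\mathcal V$. If $\Pi$ is $32N$-diffuse, there are $\eta_1,\ldots,\eta_L\in X$ with
$$
\sum_k\pi_{gk}Q(\eta_k)=\sum_k\pi_{gk}\,\mu^{(k)}Q\qquad\text{for all }g\text{ and all }Q\in\mathcal V .
$$
\end{lem}

\begin{proof}
Let $\mathcal E$ be the span of the tuples $(\pi_{g1}Q,\ldots,\pi_{gL}Q)$ with $g\le G$, $Q\in\mathcal V$ and $\mu Q=0$. Its dimension is at most $GN$. For $F=(Q_1,\ldots,Q_L)\in\mathcal E$, define a norm and a linear functional by
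$$
\|F\|=\sum_k\mu|Q_k|,\qquad\Lambda(F;\eta_1,\ldots,\eta_L)=\sum_k\{Q_k(\eta_k)-\mu^{(k)}Q_k\}.
$$
It suffices to find points for which $\Lambda$ vanishes on $\mathcal E$. For each $\eta$, the vector $(Q_k(\eta))_k$ lies in the row space of $\Pi$. Integrating the definition of diffuseness gives
\begin{equation}\label{spread}
\sum_{k\in I}\mu|Q_k|\le\frac{\|F\|}{32N}\qquad\text{whenever }|I|\le GN .
\end{equation}

Let $\mathcal E_1$ be the unit ball of $\mathcal E$ and put $\delta=1/(100L)$. By equicontinuity and path connectedness, there are a path $\eta:[0,1]\to X$ and a finite set $\mathcal T\subset[0,1]$ such that
$$
\max_{\tau\in\mathcal T}Q_k(\eta(\tau))\ge\max_XQ_k-\delta\qquad\text{for all }F\in\mathcal E_1\text{ and all }k .
$$
Draw independent $\zeta_{k\tau}\sim U[0,\delta]$, and let $\mathcal T_k(F)$ be the set of maximizers of $Q_k(\eta(\tau))+\zeta_{k\tau}$ over $\mathcal T$. Call $k$ tied if this set has more than one element. Almost surely, no $F$ has more than $GN$ tied indices. Indeed, ties at $GN+1$ specified indices and pairs of points would put a vector of $GN+1$ independent differences $\zeta_{k\tau}-\zeta_{k\tau'}$ in a fixed subspace of dimension at most $GN$. This has probability zero, and there are finitely many specifications. Fix a realization of $\zeta$ with this property.

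Map $(F,\tau_1,\ldots,\tau_L)\in\mathcal E_1\times[0,1]^L$ to the set
$$
\mathop{\rm argmin}_{F'\in\mathcal E_1}\Lambda\{F';\eta(\tau_1),\ldots,\eta(\tau_L)\}\ \times\ \prod_k{\rm conv}\,\mathcal T_k(F).
$$
This correspondence on a compact convex set has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At that point put $\eta_k=\eta(\tau_k)$. Suppose that $\Lambda(\cdot;\eta_1,\ldots,\eta_L)$ is not zero. Then $\|F\|=1$ and $\Lambda(F;\eta_1,\ldots,\eta_L)<0$.

If $k$ is not tied, then $Q_k(\eta_k)\ge\max Q_k-2\delta$. Moreover $\mu Q_k=0$ and $\mu^{(k)}\ge\mu/4$, so
$$
\max Q_k-\mu^{(k)}Q_k\ge\tfrac14\mu(\max Q_k-Q_k)=\tfrac14\max Q_k\ge\tfrac18\mu|Q_k| .
$$
If $k$ is tied, its term in $\Lambda$ is at least $-2N\mu|Q_k|$. By (\ref{spread}),
$$
\Lambda(F;\eta_1,\ldots,\eta_L)\ge\frac18\Big(1-\frac1{32}\Big)-\frac1{16}-\frac1{50}>0,
$$
which is a contradiction.
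\end{proof}

Let $D_1=\lceil100\omega^2\rceil$, and let $\mathcal V$ consist of the polynomials in $\eta$ of degree less than $D_1$, restricted to the set $X$ defined by (\ref{eta}). For each $j\in S$, such a function is a polynomial of degree less than $D_1$ in $(u,a_0,a_1)$. Hence $\dim\mathcal V\le tD_1^3$. With the uniform probability measure on the box, the Legendre expansion gives
$$
\sup|Q|^2\le D_1^6\int Q^2\le D_1^6\sup|Q|\int|Q| .
$$
Thus $\sup_X|Q|\le tD_1^6\,\mu_0|Q|$. Take $N=JD_1^6=O(J^{25})$, so that $32N\le J^{26}$ for large $J$. Apply Lemma \ref{lem:design} with $\mu=\mu_0$ and $\mu^{(k)}=\mu_{\xi_k}$, and set $\beta_k=\omega\eta_k$. Then $\|\beta_k\|\le9\omega\le250J^2$.

By Fourier inversion, the derivative of order $D_1$ of the standard normal density is bounded by $\sqrt{D_1!}$. For each $x$ and $y$, Taylor's theorem therefore approximates $\eta\mapsto\phi(y;\omega x^\top\eta,1)$ by an element of $\mathcal V$, with error at most
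$$
\frac{(3\omega)^{D_1}}{\sqrt{D_1!}}\le\Big(\frac{9e\omega^2}{D_1}\Big)^{D_1/2}\le2^{-D_1}.
$$
Lemmas \ref{lem:gadget} and \ref{lem:design}, together with the fact that $p_\xi$ is affine in $\xi$, give
$$
|f^{(g)}(y|x)-p_{\rho_g\chi_S(x)}(y)|\le6^{-J}+2^{1-D_1}.
$$
Each of the two densities has mass at most $2e^{-\omega^2/2}$ outside $[-4\omega,4\omega]$. Their $L^1$ distance is thus at most $8\omega(6^{-J}+2^{1-D_1})+4e^{-\omega^2/2}$, which is at most $e^{-J}$ for large $J$. \qed

\section{Proof of Theorem \ref{thm:lower}}

{\it Part (a).} Put $J=\lfloor K^{1/26}\rfloor$. Diffuseness forces $K\le L$, so $J\le L^{1/26}$, while $J/\log L\to\infty$. For $1\le|S|\le J$, take the model of Theorem \ref{thm:embed} with all $\xi_k=1/2$. Its coefficients have norm at most $L$.

An accurate estimator predicts $\chi_S$ in this model. Truncate it to $[0,1]$, which cannot increase its error. For a uniform group $g$ and a new uniform $x$, consider
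\begin{equation}\label{stat}
\int_{|y|\le4\omega}\cos(y)\,\fh^{(g)}(y|x)\,dy .
\end{equation}
By (\ref{signal}) and (\ref{close}), the same integral of $f^{(g)}$ equals $e^{-1/2}\chi_S(x)/(64J^3)+O(e^{-J})$. By the Cauchy--Schwarz inequality, (\ref{stat}) differs from it by at most $8\omega L^{-2}$ in mean square. Evaluating (\ref{stat}) by Monte Carlo with $L^2$ uniform points adds variance at most $64\omega^2L^{-2}$. Both errors are $o(J^{-6})$, so the sign of the result is $\chi_S(x)$ with probability $1-o(1)$.

Suppose that an accurate circuit has size $s$. We may assume $s\le e^{J/2}$. Put $t=\lfloor J/\log L\rfloor$. From a noisy parity pair $(x,\ell)$ with $|S|=t$, create an observation for any desired group by drawing $y\sim p_\ell$. Given $x$, the density of $y$ is $p_{\chi_S(x)/2}$. The circuit reads at most $s$ observations. By (\ref{close}), its simulated input is within total variation distance $se^{-J}=o(1)$ of a true sample. Generating the required digits and evaluating (\ref{stat}) yields a circuit of size $(sL)^{O(1)}$ for the noisy parity problem. Hypothesis (H) gives $(sL)^{O(1)}\ge L^{c_0t}$. Since $t\to\infty$, we obtain $s\ge\exp(cK^{1/26})$.

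For statistical queries we use the standard argument of Kearns (1998). Choose $S$ uniformly among the sets of size $J$, and consider a procedure with tolerance $\tau\ge e^{-J/4}$ and at most $e^{J/4}$ queries. Answer each query $\varphi$ with its expectation when $y\sim p_0$ is independent of $x$. By (\ref{close}), the error of this answer is at most $|\E\,a(x)\chi_S(x)|+e^{-J}$, where
$$
a(x)=\int\varphi(x,y)\{p_{1/2}(y)-p_0(y)\}dy\in[-1,1].
$$
By Parseval's identity, the error exceeds $\tau$ for at most $4/\tau^2$ sets $S$. Since $4e^{3J/4}=o\{\binom LJ\}$, all answers are valid with probability $1-o(1)$. The predictor built from these answers is independent of $S$. By Parseval's identity again, its mean correlation with $\chi_S$ is at most $\binom LJ^{-1/2}$. The procedure is therefore not accurate.

\medskip
{\it Part (b).} Put $t=\lfloor\log_2(q+1)\rfloor$. Index $2^t$ of the first $q+1$ components by $e\in\{0,1\}^t$, and give them weights $2^{-t}\{1+(-1)^{|e|}/2\}$ in group 1, where $|e|=\sum_ae_a$. Let each of the other $L-q-1$ groups put all its weight on a different one of the last $L-q-1$ components. The rows of $\Pi$ have disjoint supports and squared norms at least $1/L$. Hence $W=\Pi^\top\Pi/G$ satisfies (C2) with $\lambda=L^{-2}$.

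For $S=\{j_1,\ldots,j_t\}$, let component $e$ have the affine mean function
$$
\pi\sum_{a=1}^t\zeta_a,\qquad\zeta_a=e_a+(1-2e_a)x_{j_a}\in\{0,1\},
$$
and let all other components have mean zero. In group 1, $\zeta$ has conditional law $2^{-t}\{1+\chi_S(x)(-1)^{|\zeta|}/2\}$, so $\E[\cos y|x]=e^{-1/2}\chi_S(x)/2$. This group can be simulated exactly from $(x,\ell)$ by drawing $\zeta$ uniformly subject to $(-1)^{|\zeta|}=\ell$. The other groups do not depend on $S$.

An accurate estimator has mean squared error at most $1/L$ in group 1. Use (\ref{stat}) with $g=1$ and the interval $|y|\le5t$, outside which $f^{(1)}$ has mass at most $2e^{-t^2}$. As in part (a), a circuit of size $s$ gives a noisy parity circuit of size $(sL)^{O(1)}$. Thus $(sL)^{O(1)}\ge L^{c_0t}$, and $s\ge L^{c\log q}$ once $q\ge q_0$. \qed

\section{Proof of Corollary \ref{cor}}

Write $\pi_{gk}=Y_{gk}/\sum_lY_{gl}$, where the $G\times L$ matrix $Y$ has independent standard exponential entries.

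For (i), condition on all rows of $Y$ but one, and take a unit vector orthogonal to them. One of its coordinates has modulus at least $L^{-1/2}$, so its inner product with the remaining row has density at most $\sqrt L$. By a union bound, every row is at distance at least $L^{-3}$ from the span of the others, except with probability $2L^{-3/2}$. In that case $\|Y^\top w\|\ge L^{-7/2}\|w\|$ for all $w$. With probability tending to one, all row sums are also at most $2L$. Then (C2) holds with $q=L-G$ and $\lambda=L^{-11}$. Apply Theorem \ref{thm:upper} with $B=L$, $\ep=L^{-2}/2$ and $n=2L^3$.

For (ii), put $K=(L/G)^{1/4}\ge(\log L)^{27}$. By Theorem \ref{thm:lower}(a), it suffices to show that $\Pi$ is $K$-diffuse with probability tending to one. Its row space consists of the vectors $a=Y^\top w$. By homogeneity we restrict $w$ to the ellipsoid $\E a_1^2=\|w\|^2+(\sum_gw_g)^2=1$. There $\E a_1^4$ is bounded, so H\"older's inequality gives $\E|a_1|\ge c_1$ for an absolute $c_1>0$.

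Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $\epsilon_k$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$
\E\sup_w\Big|\frac1L\sum_k\varphi(a_k)-\E\varphi(a_1)\Big|\le4\,\E\sup_w\Big|\frac1L\sum_k\epsilon_ka_k\Big|\le4\sqrt{G/L}=4K^{-2}.
$$
Apply this to $\varphi(a)=|a|$ and to $\varphi(a)=(|a|-K^{3/2})_+$. With probability at least $1-8K^{-1/2}$, both suprema on the left are at most $K^{-3/2}$. Since $\E(|a_1|-K^{3/2})_+\le K^{-3/2}$, we then have, for all $w$ and all $|I|\le KG$,
$$
\frac1L\sum_{k\in I}|a_k|\le\frac{KG}LK^{3/2}+2K^{-3/2}=3K^{-3/2},\qquad\frac1L\sum_k|a_k|\ge c_1-K^{-3/2}.
$$
The ratio of these two sums is at most $1/K$ for large $K$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Agarwal, A., Kakade, S. M., Karampatziakis, N., Song, L. and Valiant, G. (2014). Least squares revisited: scalable approaches for multi-class prediction. {\it ICML}. arXiv:1310.1949.

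Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. {\it Journal of the ACM} 50, 506--519.

Cao, Y., Qi, H. and Wang, H. (2026). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. {\it STOC}.

Diakonikolas, I. and Kane, D. M. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. {\it FOCS}.

Diakonikolas, I. and Kane, D. M. (2025). Implicit high-order moment tensor estimation and learning latent variable models. {\it FOCS}. arXiv:2411.15669.

H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. {\it ICML}.

Jain, A., Sen, R., Kong, W., Das, A. and Orlitsky, A. (2023). Linear regression using heterogeneous data batches. arXiv:2309.01973.

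Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. {\it Transactions of the American Mathematical Society} 367. arXiv:1112.4900.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\it Journal of the ACM} 45, 983--1006.

Kong, W., Somani, R., Song, Z., Kakade, S. and Oh, S. (2020a). Meta-learning for mixed linear regression. {\it ICML}.

Kong, W., Somani, R., Kakade, S. and Oh, S. (2020b). Robust meta-learning for mixed linear regression with small batches. {\it NeurIPS}. arXiv:2006.09702.

Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.

Lee, J. D., Gilad-Bachrach, R. and Caruana, R. (2013). Using multiple samples to learn mixture models. {\it NIPS}. arXiv:1311.7184.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. {\it STOC}.

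Liu, A. and Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. {\it STOC}.

Powers, R. T. and St\o rmer, E. (1970). Free states of the canonical anticommutation relations. {\it Communications in Mathematical Physics} 16, 1--33.

Sugasawa, S. (2021). Grouped heterogeneous mixture modeling for clustered data. {\it Journal of the American Statistical Association} 116, 999--1010. arXiv:1804.00888.

Sugasawa, S., Kobayashi, G. and Kawakubo, Y. (2019). Latent mixture modeling for clustered data. {\it Statistics and Computing} 29, 537--548.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. {\it Journal of the ACM} 62, Article 13.

\endgroup
\end{document}
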